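\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\species}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Likelihood on a concatenation of alignments can be positively misleading with arbitrarily little incomplete lineage sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum likelihood on concatenated alignments is known to be inconsistent under the multispecies coalescent when the species tree has very short internal branches. It is commonly regarded as safe when these branches are long, so that nearly all gene trees match the species tree. We show that no fixed branch length is long enough. For every $f$ there are a mutation rate and a five-taxon species tree, with a strict clock, a constant population size and all internal branches at least $f$ coalescent units long, for which the method is positively misleading. The failure persists under GTR+$\Gamma$+I, under general mixture models, and under partitioned analysis with arbitrarily long loci. We then determine how long the branches must be for unpartitioned analysis under the symmetric model. For $n$ taxa, bounded sequence divergence and scaled mutation rate $\theta\to0$, the critical length is $(\gamma_n+o(1))\log(1/\theta)$, where $\gamma_n=\frac12(1-1/\lfloor (n-1)/2\rfloor)$.
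\end{abstract}

\begin{keyword}
Phylogenetic reconstruction, incomplete lineage sorting, maximum likelihood, partitioned analysis, consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}

A common way to estimate a species tree is to join the alignments of many genes and fit a single tree topology by maximum likelihood (ML). This ignores incomplete lineage sorting (ILS), which causes the trees of individual genes to differ from the species tree. Under the multispecies coalescent the amount of ILS is governed by the internal branch lengths. If there are $n$ taxa and every internal branch is at least $f$ coalescent units long, then a gene tree is discordant with probability at most $(n-2)e^{-f}$. Anyone who uses concatenation needs to know how much ILS it can tolerate.

Following simulations by Kubatko and Degnan \cite{kub07}, Roch and Steel \cite{roc15} proved that concatenated ML can be inconsistent. Their example has six taxa and internal branches of length close to zero, and their proof compares likelihood with parsimony. Rickert, Fan and Hahn \cite{ric24} later mapped where parsimony fails on small trees under the infinite-sites model, and showed that it never fails for five unrooted taxa.

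Two questions have remained. The first is whether the problem is confined to extreme ILS. Bryant and Hahn \cite{bry20} argued that the branch lengths in \cite{roc15} are biologically unrealistic. Numerical studies show that ML also fails somewhat outside the anomaly zone \cite{kub07,men18}, and when short internal branches are combined with long external ones \cite{liu15}. These examples still have a great deal of discordance.

The second question is whether the problem affects the analyses that are actually run. These allow rates to vary across sites, and often give each gene its own parameters. Warnow \cite{war15} pointed out that \cite{roc15} leaves such partitioned analyses open. Roch, Nute and Warnow \cite{roc19} showed that for each fixed locus length there is a species tree on which fully partitioned ML fails. The cause there is long-branch attraction on short loci, and the tree depends on the locus length, so that result does not decide what happens when the loci grow.

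We answer both questions. Theorem~\ref{main} shows that concatenated ML can be positively misleading on five taxa when the proportion of discordant genes is as small as we please. One species tree defeats a broad class of substitution models, and every partitioning scheme with large enough blocks, at once. In particular, fully partitioned ML is inconsistent even when the number of loci and their length both tend to infinity. Theorem~\ref{threshold} shows that the tolerable amount of discordance is a power of the scaled mutation rate, and gives the exact exponent for every number of taxa. Mixtures of trees have long been known to mislead ML \cite{mat07,ste07}. Here the mixture cannot be chosen freely, since it comes from the coalescent with a strict clock and a single population size.

\section{Definitions and main results}

The data are generated as follows.

\begin{itemize}
\item The species tree $\species$ is a rooted binary ultrametric tree on $n$ taxa, with unrooted topology $T$. We speak of {\em branches} of $\species$ and {\em edges} of $T$. All populations have the same size. Time is in coalescent units, so two lineages in the same population coalesce at rate 1.

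\item Gene trees $G_1,\dots,G_g$ are drawn independently from the multispecies coalescent on $\species$, with one lineage per taxon.

\item On each gene tree, $\ell$ sites evolve independently under the symmetric $r$-state model. The root state is uniform, and {\em hits} occur on each lineage at rate $\theta$. At a hit, the state is redrawn uniformly from all $r$ states.
\end{itemize}

We next describe the models that may be fitted. A {\em $\kappa$-bounded Markov model} on a topology $W$ has a root, at a vertex or subdividing an edge, an arbitrary root distribution, and a transition matrix on each edge directed away from the root. In each matrix, every off-diagonal entry must be at most $\kappa$ times the smallest entry. A {\em $\kappa$-admissible family} assigns to each binary topology $W$ a set $\cM(W)$ of site pattern distributions such that:
\begin{itemize}
\item every member of $\cM(W)$ is a finite or continuous mixture of $\kappa$-bounded Markov models on $W$;
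\item the closure of $\cM(W)$ contains the symmetric model on $W$, with all edge lengths.
\end{itemize}

This covers Jukes--Cantor, GTR+$\Gamma$+I, free rates, and mixtures of rate matrices or of edge lengths, provided the off-diagonal rates within each rate matrix have bounded ratios. To see this, scale such a matrix $R$ so that its largest exit rate is 1, and let $\mu$ be its smallest off-diagonal rate. For $t\le1$, the off-diagonal entries of $e^{tR}$ are at most $t$ and all entries are at least $\mu t/e$. For $t\ge1$, all entries of $e^{(t-1)R}e^R$ are at least $\mu/e$. So $\kappa=e/\mu$ will do.

A {\em partition} divides the $g\ell$ sites into blocks, and is chosen before the data are seen. The blocks share a topology but have their own parameters. Writing $\chi_j$ for the pattern at site $j$, the score of $W$ is
$$
\cL(W)=\sum_{\text{blocks }I}\ \sup_{V\in\cM(W)}\ \sum_{j\in I}\log V(\chi_j).
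$$
An ML topology is a binary topology that maximizes $\cL$. Unpartitioned ML has one block, and fully partitioned ML has one block per gene.

\begin{theorem}
\label{main}
Let $r\ge3$, $\kappa\ge1$ and $f>0$. For every sufficiently small $\theta$ there are a five-taxon species tree with all internal branches of length at least $f$, a topology $W\ne T$, and constants $\ell_0,c_0>0$ with the following property. For every $\kappa$-admissible family, all $g$ and $\ell$, and every partition with average block size at least $\ell_0$,
$$
\P[\cL(W)>\cL(T)]\ge 1-2e^{-c_0g}.
$$
\end{theorem}

Thus, as $g\to\infty$, unpartitioned ML fails for every sequence length function $\ell(g)$, and fully partitioned ML fails for every $\ell(g)\ge\ell_0$.

For the second result, put
$$
k=\left\lfloor\frac{n-1}{2}\right\rfloor,\qquad \gamma_n=\frac{k-1}{2k}.
$$
So $\gamma_4=0$, $\gamma_5=\gamma_6=\frac14$, $\gamma_7=\gamma_8=\frac13$, and $\gamma_n$ increases to $\frac12$.

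\begin{theorem}
\label{threshold}
Fix $n\ge4$, $r\ge2$, $H\ge1$ and $\gamma>0$. Consider the $n$-taxon species trees of height at most $H/\theta$ whose internal branches all have length at least $\gamma\log(1/\theta)$. Apply unpartitioned ML under the symmetric $r$-state model. For every sufficiently small $\theta$, the following hold as $g\to\infty$, uniformly in $\ell$.
\begin{enumerate}[(a)]
\item If $\gamma>\gamma_n$, then for every such species tree the probability that $T$ is the unique ML topology tends to 1.
\item If $\gamma<\gamma_n$, then for some such species tree the probability that $T$ is an ML topology tends to 0.
\end{enumerate}
\end{theorem}

The height condition says that a site receives at most $H$ hits, on average, between the root of $\species$ and a leaf. It therefore allows substantial homoplasy.

\section{Heuristic argument and key preliminary results}

Suppose that we add or remove a short edge of length $t$ in a fitted tree. Let $\pi$ be the probability that a site shows the split of that edge. The expected log-likelihood then changes by roughly $t^2/\pi$. Parallel substitutions contribute to $\pi$, so likelihood gives little weight to a split that they can easily imitate.

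Now take the species tree $((((1,2),3),4),5)$, in which taxon 5 is a distant outgroup and the branch above $\{1,2,3\}$ has length $f$. The true split $45|123$ is imitated by parallel substitutions on the pendant edges of 4 and 5. Dropping it costs about $(\theta f)^2/\pi$, which is much smaller than $\theta$ when $\pi$ is much larger than $\theta f^2$. The false split $34|125$ is produced by ILS at a fraction of about $\theta e^{-f}$ of the sites, and we can arrange for it to be hard to imitate. Leaving it out then costs about $\theta e^{-f}$. For small $\theta$ the second cost is the larger, whatever the value of $f$. Mendes and Hahn \cite{men18} suggested a related explanation, in terms of the relative costs of substitutions, for their four-taxon observations.

We make this precise using the convolution form of the symmetric model. That formalism is due to Hendy and Penny \cite{hen89} and Evans and Speed \cite{eva93}, and was extended to conflicting splits by Bryant \cite{bry05}.

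Throughout, $\lambda=\log(1/\theta)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,r,\kappa,H,\gamma$ and on any stated upper bound for edge lengths. We write $x\asymp y$ if $cy\le x\le Cy$. For distributions $P$ and $Q$, let $\eta(P,Q)^2=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities
\begin{equation}
\label{eq:standard}
\eta^2\le\|P-Q\|_1\le2\eta,\qquad \eta^2\le \KL(Q\|P)\le\sum (Q-P)^2/P.
\end{equation}

A {\em split} $S$ is a bipartition of the taxa into nonempty sets, and is named by either side. Two splits {\em conflict} if each side of one meets each side of the other. We identify an edge of a tree with its split.

Take the states to be $\Z_r$. The symmetric model is invariant under adding a constant to all states, so we may regard it as a distribution on the group $\Gamma=\Z_r^n/\{\text{constant vectors}\}$. Let $\delta_0$ be the point mass at 0. Let $u_S$ be uniform on the subgroup $\{j\ind_S:j\in\Z_r\}$, and put $D_S=u_S-\delta_0$. The subgroups of distinct splits meet only in 0. For a vector $t=(t_S)$ indexed by all splits, define
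$$
P_t=\prod_S\bigl(\delta_0+(1-e^{-t_S})D_S\bigr),
$$
where the product is convolution. This is a probability distribution when all $t_S\in[0,\infty]$. If $t$ is supported on the edges of a tree, then $P_t$ is the symmetric model on that tree, with $t_e$ expected hits on edge $e$. We then call it a {\em tree distribution}.

Since $u_S*u_S=u_S$, we have $\partial P_t/\partial t_S=D_S*P_t$ and
\begin{equation}
\label{eq:expand}
P_{t+\Delta}=P_t*P_\Delta=P_t*\prod_S(\delta_0+\alpha_SD_S),\qquad \alpha_S=1-e^{-\Delta_S}.
\end{equation}
In particular, for $t\ge0$ the first and second partial derivatives of $P_t$ have $\ell_1$-norm at most 2 and 4, respectively.

Write $P[S]=P(\ind_S)$. For a tree distribution with bounded edge lengths,
\begin{equation}
\label{eq:cut}
P[S]\asymp\max\prod_{e\text{ bichromatic}}t_e,
\end{equation}
where the maximum is over two-colourings of the vertices that induce $S$ on the leaves. Indeed, the pattern $\ind_S$ requires a hit on every bichromatic edge of some such colouring. Conversely, it occurs if exactly those edges are hit, with suitable outcomes. (Compare the bounds in \cite{tuf97}.) Also, hits on all pendant edges produce a uniform pattern, so
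\begin{equation}
\label{eq:min}
\min_\chi P(\chi)\ge c\theta^n\quad\text{if all pendant edges have length at least } c\theta.
\end{equation}

\begin{proposition}
\label{prop:key}
Let $P=P_t$ be a tree distribution whose edge lengths are at most $t_{\max}$ and whose pendant edges have positive length. Let $Q=P_{t+\Delta}$, where all coordinates of $t+\Delta$ lie in $[0,\infty]$.
\begin{enumerate}[(i)]
\item If $|F|\le P$ pointwise, then $|D_S*F|\le CP/P[S]$ pointwise.
\item If $\sum_S\Delta_S^2/P[S]\le1$, then $\KL(Q\|P)\le C\sum_S\Delta_S^2/P[S]$.
\item There is a constant $\eta_0>0$ such that, if $\eta=\eta(P,Q)\le\eta_0$, then for every split $S$,
$$|\Delta_S|\le C\bigl(\eta\sqrt{P[S]}+\eta^2\bigr).$$
\end{enumerate}
\end{proposition}
{\em Proof:}
Each factor of $P$ has the form $e^{-t_e}\delta_0+(1-e^{-t_e})u_e$. Comparing coefficients factor by factor gives $P_{2t}\le CP$ and $|P_{-t}|\le CP$. Since $P_{2t}=P*P$, the first inequality implies
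\begin{equation}
\label{eq:sub}
P(\chi)P(\chi')\le CP(\chi+\chi')\qquad(\chi,\chi'\in\Gamma).
\end{equation}

(i) By symmetry of the states, $P(j\ind_S)=P[S]$ for $j\ne0$. So \eqref{eq:sub} gives $P(\chi-j\ind_S)\le CP(\chi)/P[S]$, and this is trivial for $j=0$. Part (i) follows.

(ii) For a set $J$ of splits, let $F_J=P*\prod_{S\in J}D_S$. Then $\|F_J\|_1\le2^{|J|}$, and (i) gives $|F_J|/P\le\prod_{S\in J}(C/P[S])$. Hence $\sum F_J^2/P\le\prod_{S\in J}(C/P[S])$. The hypothesis implies $|\Delta_S|\le1$, so $|\alpha_S|\le2|\Delta_S|$. Expanding \eqref{eq:expand} and using the triangle inequality,
$$
\Bigl(\sum (Q-P)^2/P\Bigr)^{1/2}\le\prod_S\Bigl(1+\frac{C|\Delta_S|}{\sqrt{P[S]}}\Bigr)-1\le C\Bigl(\sum_S\frac{\Delta_S^2}{P[S]}\Bigr)^{1/2}.
$$
Now apply \eqref{eq:standard}.

(iii) Let $A=(Q-P)*P_{-t}$, so that $Q*P_{-t}=\delta_0+A$. For a suitable $\eta_0$ we have $\|A\|_1\le C\eta\le\frac12$. The Fourier transform of each $D_S$ takes exactly the values $0$ and $-1$. As $1+\widehat A$ has no zero, neither has $\widehat Q$, and so every $\Delta_S$ is finite. We may therefore take logarithms in $\exp(\sum_S\Delta_S\widehat D_S)=1+\widehat A$ and invert the transform:
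$$
\sum_S\Delta_SD_S=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}A^{*j}.
$$
The terms with $j\ge2$ have total $\ell_1$-norm at most $C\eta^2$. At $\ind_S$ the left side equals $\Delta_S/r$. Finally, $|Q-P|\le2\eta\sqrt P+\eta^2$ pointwise, so by \eqref{eq:sub},
$$
|A(\ind_S)|\le C\sum_\chi\bigl(2\eta\sqrt{P(\chi)}+\eta^2\bigr)P(\ind_S-\chi)\le C\bigl(\eta\sqrt{P[S]}+\eta^2\bigr).
$$
\hfill$\Box$

We also need some facts about the coalescent. Let $\tau_S$ and $L_S$ be the lengths, in coalescent units, of the edge $S$ in the unrooted species tree and in an unrooted gene tree $G$. An absent edge has length 0. Given $G$, a site has distribution $p_G=P_{\theta L}$. Put $p=\E[p_G]$ and $w_S=\E[L_S]$. The $w_S$ are the expected split lengths studied in \cite{men18,ric24}.

Let $h_{ij}$ be the height of the most recent common ancestor of taxa $i$ and $j$ in $\species$, and let $h_{ij}+Z_{ij}$ be the corresponding height in $G$. For $i\ne j$, $Z_{ij}$ is exponential with mean 1. Put $Z=\max Z_{ij}$.

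\begin{proposition}
\label{prop:coal}
For every species tree and every $\theta>0$:
\begin{enumerate}[(i)]
\item $|L_S-\tau_S|\le2Z$ for every split $S$, and so $|w_S-\tau_S|\le C$. Moreover $w_S\ge1/n$ for pendant edges.
\item If $S$ conflicts with the split of an internal branch of length $\tau$, then $w_S\le2e^{-\tau}$.
\item $\|p-P_{\theta w}\|_1\le C\theta^2$.
\end{enumerate}
\end{proposition}
{\em Proof:}
(i) In a binary tree with leaf metric $d$, the length of $S$ is given by Buneman's formula \cite{bun71},
\begin{equation}
\label{eq:buneman}
\max\Bigl\{0,\ \min_{i,j\in S;\ i',j'\notin S}\tfrac12(d_{ii'}+d_{jj'}-d_{ij}-d_{i'j'})\Bigr\},
\end{equation}
where $i=j$ and $i'=j'$ are allowed. The metrics of $\species$ and $G$ are $2h_{ij}$ and $2(h_{ij}+Z_{ij})$, which gives the first assertion. The last one holds because a lineage coalesces at rate at most $n-1$.

(ii) Choose $i\in S$ and $i'\notin S$ below the branch, and $j\in S$ and $j'\notin S$ not below it. Let the top of the branch have height $h_{ii'}+\sigma$, so that $\sigma\ge\tau$. If $Z_{ii'}<\sigma$, then $G$ displays $ii'|jj'$ and $L_S=0$.

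In all cases $h_{jj'}\le\max\{h_{ij},h_{i'j'}\}$ and $h_{ii'}+\sigma\le\min\{h_{ij},h_{i'j'}\}$. So on the event $Z_{ii'}\ge\sigma$, formula \eqref{eq:buneman} gives $L_S\le(Z_{ii'}-\sigma)+Z_{jj'}$. This event has probability $e^{-\sigma}$, and it concerns only populations that the lineages of $j$ and $j'$ do not visit. Conditionally on it, both summands have mean 1.

(iii) Expand $P_{\theta L}$ to first order about $\theta w$ and take expectations. The linear term vanishes. The remainder has norm at most $2\theta^2\E[(\sum_S|L_S-w_S|)^2]$, which is at most $C\theta^2$ by (i).
\hfill$\Box$

\section{Proof of Theorem~\ref{main}}

Write $\theta=\eps^7$. Let $\species$ be the tree $((((1,2),3),4),5)$ with internal nodes at heights
$$
\eps^{-3},\qquad \eps^{-3}+\eps^{-1},\qquad \eps^{-3}+\eps^{-1}+f,\qquad \eps^{-5}.
$$
We take $\theta$ small enough that $f\le\lambda$ and that the other two internal branches are longer than $7\lambda$. The internal edges of $T$ are $12|345$ and $45|123$. Let $W$ be the topology with internal edges $12|345$ and $34|125$. The lengths $\theta\tau_S$ are of order $\eps^4$ for the pendant edges of taxa 1 to 4, of order $\eps^2$ for the pendant edge of taxon 5, and equal to $\eps^6$ for the edge $12|345$.

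In this section distributions are taken on $\Z_r^5$, since the fitted models need not be symmetric. This does not affect divergences between symmetric models. A pattern partitions the taxa according to their states. We use the following notation.
\begin{itemize}
\item $\cA$ is the set of patterns with partition $125|34$.
\item $\cB$ is the set of patterns with partition $125|3|4$ or $12|34|5$.
\item For $q\in[0,1]$, $U_q$ is the symmetric model on $W$ in which the edge $34|125$ is hit with probability $q$, and every other edge $S$ has length $\theta\tau_S$.
\item For a distribution $\nu$, $K(\nu)=\min_q\KL(\nu\|U_q)$.
\end{itemize}
The distribution $U_q$ is affine in $q$, and is bounded below by \eqref{eq:min}. Since $\KL$ is jointly convex, $K$ is convex and continuous on the simplex.

We begin with a linear inequality satisfied by every fitted model on $T$. The idea of handling mixtures by linear constraints comes from \cite{lak87,ste07}.

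\begin{claim}[The cost of fitting the true topology]
\label{claim:linear}
There is $\omega=\omega(r,\kappa)>0$ such that, for every distribution $\nu$ and every mixture $V$ of $\kappa$-bounded Markov models on $T$,
$$
\KL(\nu\|V)\ge\omega\,\nu(\cA)-\nu(\cB).
$$
\end{claim}
{\em Proof:}
We first show that $V(\cA)\le C_1V(\cB)$ for a constant $C_1$. By linearity we may assume that $V$ is a single Markov model. Take an assignment of states to all vertices whose leaf pattern lies in $\cA$, and consider its monochromatic components. As $r\ge3$, some state $x$ does not occur at the leaves.

Suppose that 3 and 4 lie in different components. One of these does not contain the root, and we change its state to $x$. The new leaf partition is $125|3|4$.

Otherwise the path from 3 to 4 is monochromatic. In $T$ this path separates 5 from 1 and 2. So either the component of 5 avoids the root, or the components containing 1 and 2 do. Change the state of those components to $x$. The new leaf partition is $12|34|5$.

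In both cases the root state is unchanged and monochromatic edges stay monochromatic. In a $\kappa$-bounded model every diagonal entry is at least $1/(\kappa r)$, and every entry is at least $1/\kappa$ times any off-diagonal entry of the same matrix. Hence the factor contributed by each edge falls by a factor of at most $\kappa r$. There are at most 8 edges and $r^9$ assignments, so we may take $C_1=r^9(\kappa r)^8$.

Define $\omega$ by $(e^\omega-1)C_1=1-e^{-1}$, and let $\phi=\omega\ind_\cA-\ind_\cB$. Then $\sum Ve^\phi\le1$. Jensen's inequality gives $\KL(\nu\|V)\ge\sum\nu\phi-\log\sum Ve^\phi\ge\sum\nu\phi$.
\hfill$\Box$

Define the concave continuous function
$$
\Phi(\nu)=\omega\,\nu(\cA)-\nu(\cB)-K(\nu).
$$
Let $\hat p_I$ be the empirical distribution of the patterns in block $I$. Every $U_q$ lies in the closure of $\cM(W)$, so Claim~\ref{claim:linear} gives
\begin{equation}
\label{eq:blocks}
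\cL(W)-\cL(T)\ge\sum_I|I|\,\Phi(\hat p_I).
\end{equation}

\begin{claim}[The average gene favours the wrong topology]
\label{claim:mean}
For small $\theta$, $\E[\Phi(p_G)]>0$.
\end{claim}
{\em Proof:}
Let $\cE$ be the event $Z\le3\lambda$, so that $\P[\cE^c]\le10\theta^3$. On $\cE$, lineages 1 and 2 coalesce before they meet any other. Thus the internal edges of $G$ are $12|345$ and one of $34|125$, $35|124$, $45|123$. Also $|L_S-\tau_S|\le6\lambda$ for all $S$, by Proposition~\ref{prop:coal}(i). We bound the three terms of $\Phi(p_G)$ on $\cE$.

First take $q=1-e^{-\theta L_{34}}$. The length vectors of $p_G$ and $U_q$ differ by at most $7\theta\lambda$ in each coordinate. They differ only on pendant edges and on the splits $12$, $35$ and $45$. Each of these splits has $U_q[S]\ge c\eps^6$, by \eqref{eq:cut}. For $35$ and $45$ this follows by using two pendant edges, with lengths of order $\eps^4$ and $\eps^2$. By Proposition~\ref{prop:key}(ii),
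$$
K(p_G)\le C\theta^2\lambda^2/\eps^6=C\eps^8\lambda^2.
$$

Next, a pattern in $\cB$ has three states, so at least two edges must be hit. Hits on the pendant edge of 5 and one other pendant edge are not enough, since three of the taxa $1,\dots,4$ would then agree. Every other set of two or more edges contains either two pendant edges of taxa in $\{1,\dots,4\}$, or an internal edge together with another edge. Internal edges have length at most $C\eps^6$, and all edges have length at most $C\eps^2$. Hence
$$
p_G(\cB)\le C\eps^8.
$$

Finally, $p_G(\cA)\ge c\theta$ if $L_{34}\ge1$, by \eqref{eq:cut}. We have $L_{34}\ge1$ when the following happen in turn:
\begin{itemize}
\item lineages 1 and 2 coalesce in the branch above $\{1,2\}$;
\item there is no coalescence in the branch of length $f$;
\item the next coalescence is between 3 and 4, within one time unit of the top of that branch, and there is no other for one more unit.
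\end{itemize}
So $\P[L_{34}\ge1]\ge ce^{-f}$.

Outside $\cE$ we have $\Phi(p_G)\ge-C\lambda$, by \eqref{eq:min}. Altogether,
$$
\E[\Phi(p_G)]\ge ce^{-f}\eps^7-C\eps^8\lambda^2-C\theta^3\lambda,
$$
which is positive for small $\theta$.
\hfill$\Box$

\begin{claim}[Final argument]
\label{claim:final}
Fix $\theta$ as in Claim~\ref{claim:mean}, and let $\varphi=\E[\Phi(p_G)]$. There are $\ell_0,c_0>0$ such that, if the average block size is at least $\ell_0$, then $\cL(W)-\cL(T)\ge g\ell\varphi/4$ with probability at least $1-2e^{-c_0g}$.
\end{claim}
{\em Proof:}
As $\Phi$ is bounded and uniformly continuous, there is a number $C_\theta$ such that $|\Phi(\nu)-\Phi(\nu')|\le\varphi/4+C_\theta\|\nu-\nu'\|_1$ for all $\nu,\nu'$. Let $\bar p_I$ be the conditional mean of $\hat p_I$ given the gene trees. It is the average of the distributions $p_{G_i}$ over the sites of $I$. By \eqref{eq:blocks} and concavity,
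$$
\frac{\cL(W)-\cL(T)}{g\ell}\ge\frac1g\sum_{i=1}^g\Phi(p_{G_i})-\frac\varphi4-C_\theta\Xi,
\qquad
\Xi=\frac1{g\ell}\sum_I|I|\,\|\hat p_I-\bar p_I\|_1.
$$
By Hoeffding's inequality, the average over genes is at least $3\varphi/4$, except with probability exponentially small in $g$.

Given the gene trees, the sites are independent. So the conditional mean of $\|\hat p_I-\bar p_I\|_1$ is at most $\sqrt{r^5/|I|}$. By the Cauchy--Schwarz inequality, the conditional mean of $\Xi$ is at most $\sqrt{r^5/\ell_0}$. Choose $\ell_0$ to make this at most $\varphi/(8C_\theta)$. Changing one site changes $\Xi$ by at most $2/(g\ell)$. By McDiarmid's inequality, $C_\theta\Xi\le\varphi/4$, except with probability exponentially small in $g\ell$.
\hfill$\Box$

This proves Theorem~\ref{main}.

\section{Proof of Theorem~\ref{threshold}}

We return to distributions on $\Gamma$. Let $\hat p$ be the empirical distribution of all the sites, so that ML maximizes $\sum\hat p\log Q$ over tree distributions $Q$. As in \cite{roc15}, Hoeffding's inequality across genes shows that $\|\hat p-p\|_1\le\theta^2$ with probability tending to 1, uniformly in $\ell$. By Proposition~\ref{prop:coal}(iii), we may therefore assume that
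\begin{equation}
\label{eq:data}
\|\hat p-P_{\theta w}\|_1\le C\theta^2.
\end{equation}
The rest of the argument is deterministic, and $\theta$ is always taken sufficiently small.

\subsection{Consistency above the threshold}

We may assume that $\gamma_n<\gamma\le1$. Put $t^0_e=\theta w_e$ for the edges of $T$, and $t^0_S=0$ for all other splits. Every split outside $T$ conflicts with an internal branch. So \eqref{eq:data} and Proposition~\ref{prop:coal} give
\begin{equation}
\label{eq:near}
\|\hat p-P_{t^0}\|_1\le\zeta:=C\theta^{1+\gamma},\qquad t^0_e\asymp\theta(\tau_e+1).
\end{equation}
In particular, these edge lengths lie between $c\theta$ and $C$. For a tree distribution $P$, write $s_S=(D_S*P)/P$ for the derivative of $\log P$ with respect to $t_S$. Note that $\sum Ps_S=0$.

\begin{claim}[A stationary point on the true topology]
\label{claim:stationary}
There are edge lengths $t$ on $T$, with $|t_e-t_e^0|\le C\zeta$, such that $P=P_t$ satisfies $\sum(\hat p-P)s_e=0$ for every edge $e$ of $T$.
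\end{claim}
{\em Proof:}
Let $P^0=P_{t^0}$, with derivatives $s^0_e$, and let $\beta_e=P^0[e]\ge c\theta$. Define matrices indexed by the edges of $T$:
$$
\mathcal I_{ee'}=\sum P^0s^0_es^0_{e'},\qquad M_{ee'}=\beta_e\mathcal I_{ee'}.
$$
Proposition~\ref{prop:key}(i) gives $\beta_e|s_e^0|\le C$, and $\sum P^0|s^0_{e'}|\le2$. So the entries of $M$ are bounded.

For $\Delta$ supported on $T$, we have $\eta(P^0,P_{t^0+x\Delta})^2=\frac14x^2\Delta^\top\mathcal I\Delta+o(x^2)$ as $x\to0$. Proposition~\ref{prop:key}(iii) therefore gives $\sum_e\Delta_e^2/\beta_e\le C\Delta^\top\mathcal I\Delta$. Thus all eigenvalues of the symmetric matrix $(\sqrt{\beta_e}\,\mathcal I_{ee'}\sqrt{\beta_{e'}})$ are at least $c$. That matrix is similar to $M$, so $\det M\ge c$. By Cramer's rule, the entries of $M^{-1}$ are bounded.

Now suppose that $\|\Delta\|_\infty\le x$, where $x/\theta$ is small. Let $P=P_{t^0+\Delta}$, with derivatives $s_e$. By \eqref{eq:expand} and Proposition~\ref{prop:key}(i),
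$$
|P-P^0|\le C(x/\theta)P^0,\qquad \beta_e|D_e*(P-P^0)|\le C(x/\theta)P^0.
$$
It follows that $\beta_e|s_e-s^0_e|\le Cx/\theta$ and $\beta_e|s_e|\le C$. Moreover, $P-P^0$ differs from $\sum_{e'}\Delta_{e'}P^0s^0_{e'}$ by at most $Cx^2$ in $\ell_1$-norm. Consequently
$$
\Psi_e(\Delta):=\beta_e\sum(\hat p-P)s_e=-(M\Delta)_e+O(\zeta+x^2/\theta).
$$
So the continuous map $\Delta\mapsto\Delta+M^{-1}\Psi(\Delta)$ sends the cube of radius $x$ into the cube of radius $C_2(\zeta+x^2/\theta)$, for a constant $C_2$. Take $x=2C_2\zeta$. Since $\zeta/\theta\to0$, the map sends this cube into itself. By Brouwer's theorem it has a fixed point, and there $\Psi=0$.
\hfill$\Box$

For the rest of this subsection, $P=P_t$ is the distribution given by Claim~\ref{claim:stationary}. It still satisfies \eqref{eq:near}, with different constants. The next claim is where the clock and the number of taxa determine the exponent.

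\begin{claim}[Comparison of true and false splits]
\label{claim:clock}
There is a constant $c_1>0$ with the following property. Let $S$ be a split not in $T$, and let $R$ be the set of edges of $T$ that conflict with $S$. If $t_e\le c_1P[e]$ for all $e\in R$, then
$$
P[S]\ge c\,\theta^{2\gamma_n}\min_{e\in R}P[e].
$$
\end{claim}
{\em Proof:}
Extend every pendant branch of $\species$ by one unit, and multiply all lengths by $\theta/(2H+2)$. The result is ultrametric. Let $a_v$ be the height of vertex $v$ in this tree, and let $m_e$ be the length of the unrooted edge $e$. Then $a_v\le1$, $c\theta\le m_e\le1$ and $m_e\asymp t_e$.

For a split $S'$, let $b(S')$ be the maximum in \eqref{eq:cut}, computed with the lengths $m_e$. Thus $b(S')\asymp P[S']$. Choose $c_1$ so that the hypothesis implies
\begin{equation}
\label{eq:weak}
m_e\le b(e)/2\qquad(e\in R).
\end{equation}
With $\beta=\min_{e\in R}b(e)$, we must show that $b(S)/\beta\ge c\theta^{1-1/k}$.

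\smallskip
{\em Step 1: optimal colourings are constant across edges of $R$.}
Let $e\in R$, and let $F_e$ be the set of bichromatic edges in an optimal colouring for the split $e$. By \eqref{eq:weak}, $e\notin F_e$. Add to this colouring, modulo 2, a colouring whose only bichromatic edge is $e$. The sum is constant on the leaves and has bichromatic set $F_e\cup\{e\}$. Now add this sum to any colouring in which $e$ is bichromatic. The induced split is unchanged. Since all lengths are at most 1, the product of lengths is multiplied by at least $b(e)/m_e\ge2$. So $e$ is not bichromatic in an optimal colouring for any split.

The edges of $R$ form a nonempty subtree, because they are the edges common to the subtrees spanned by the two sides of $S$. Let $B_1,B_2,\dots$ be the $|R|+3$ subtrees hanging from $R$, each with its attaching edge. Let $n_i$ be the number of taxa in $B_i$. The attaching edge of $B_i$ does not conflict with $S$, so these taxa all lie on one side of $S$.

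Let $b_i$ be the largest product of bichromatic edge lengths in a colouring of $B_i$ that gives the attachment vertex one colour and all the taxa the other. If $S'$ is a union of the taxon sets of some $B_i$, then the previous paragraphs give
\begin{equation}
\label{eq:star}
b(S')=\max\Bigl\{\prod_{B_i\subseteq S'}b_i,\ \prod_{B_i\not\subseteq S'}b_i\Bigr\}.
\end{equation}
This applies to $S$ and to every $e\in R$.

\smallskip
{\em Step 2: the vertices of $R$ have comparable heights.}
Let $e\in R$ have ends $u$ and $v$, with $a_u\ge a_v$. From each end, descend to a leaf without using $e$. These two leaves lie on opposite sides of $e$, so $F_e$ contains an edge of one of the two descending paths. Hence $b(e)\le a_u$, and \eqref{eq:weak} gives $a_u-a_v\le m_e\le a_u/2$. All vertices of $R$ therefore have height $\asymp a$, where $a$ is the least of their heights.

Call $B_i$ {\em descending} if it lies below its attachment vertex in the rooted tree. As $R$ is connected, at most one $B_i$ is not descending. We have
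\begin{equation}
\label{eq:bi}
c\max\{\theta,a^{n_i}\}\le b_i\le1,\qquad\text{and}\qquad b_i\le Ca\ \text{ if $B_i$ is descending.}
\end{equation}
The bound $c\theta$ comes from cutting the attaching edge. For the bound $ca^{n_i}$, note that the path from the attachment vertex to any taxon contains an edge of length at least $ca$. At most $n_i$ such edges separate that vertex from all the taxa of $B_i$. The last bound holds because every edge of a descending subtree has length at most $Ca$.

\smallskip
{\em Step 3: two lower bounds.}
We show that
\begin{equation}
\label{eq:two}
b(S)/\beta\ge c\max\{a^{k-1},\ \theta/a\}.
\end{equation}
This suffices, as the first term is at least $\theta^{1-1/k}$ when $a\ge\theta^{1/k}$, and the second is at least $\theta^{1-1/k}$ otherwise.

Suppose that $R$ is a single edge. Label the subtrees so that this edge is $B_1B_2|B_3B_4$, the split $S$ is $B_1B_3|B_2B_4$, $\beta=b_3b_4$, and $B_3$ is descending. Then
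$$
b(S)/\beta=\max\{b_1/b_4,\ b_2/b_3\}\ge c\max\{b_1,\ b_2/a\}.
$$
By \eqref{eq:bi}, this is at least $c\theta/a$ and at least $ca^{\min\{n_1,n_2-1\}}$. Since $n_1+n_2\le n-2$, the exponent is at most $\lfloor(n-3)/2\rfloor=k-1$. This gives \eqref{eq:two}.

Suppose now that $|R|\ge2$. Some end vertex of $R$ carries two descending subtrees. The other side of the edge of $R$ at this vertex carries at least three subtrees, of which at least two are descending. So $\beta\le Ca^2$, by \eqref{eq:star} and \eqref{eq:bi}. Using the smaller side of $S$, we get $b(S)\ge ca^{\lfloor n/2\rfloor}\ge ca^{k+1}$. Hence $b(S)/\beta\ge ca^{k-1}$.

For the other bound, direct each edge of $R$ towards the side with the smaller product of the $b_i$, breaking ties arbitrarily. Some vertex of $R$ has no outgoing edge. Each of the three parts of $T$ at this vertex is either a single $B_i$, or lies beyond an edge $e\in R$. In the second case its product is $b(e)\ge\beta\ge c\theta$, and this case occurs at least once. Therefore
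$$
b(S)^2\ge\prod_ib_i\ge c\theta^2\beta,
$$
and $b(S)/\beta\ge c\theta/\sqrt\beta\ge c\theta/a$.
\hfill$\Box$

\begin{claim}[Final argument for part (a)]
\label{claim:upper}
If $Q$ is a tree distribution on a binary topology $W\ne T$, with edge lengths in $[0,\infty]$, then $\sum\hat p\log(Q/P)<0$.
\end{claim}
{\em Proof:}
Write $Q=P_{t+\Delta}$, $\eta=\eta(P,Q)$, $\rho=Q/P$ and $\psi=\max\{\log\rho,-2\}$. Since $\psi\le2(\sqrt\rho-1)$, we have $\sum P\psi\le-\eta^2$. Thus
\begin{equation}
\label{eq:basic}
\sum\hat p\log\rho\le-\eta^2+\sum(\hat p-P)\psi.
\end{equation}
Let $c_2$ be a small constant, chosen below. By \eqref{eq:min}, $|\psi|\le C\lambda$. So the last sum is at most $C\theta^{1+\gamma}\lambda=o(\theta)$, which settles the case $\eta^2\ge c_2\theta$.

Assume that $\eta^2<c_2\theta$. Let $S$ be a split of $W$ that is not in $T$. An edge $e$ of $T$ that conflicts with $S$ is absent from $W$, so $\Delta_e=-t_e$. Apply Proposition~\ref{prop:key}(iii). As $t_e\ge c\theta$, the term $\eta^2$ can be absorbed when $c_2$ is small, leaving $t_e\le C\eta\sqrt{P[e]}$. In particular $\eta>0$, and
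$$
t_e/P[e]\le C\eta^2/t_e\le Cc_2,\qquad \eta^2P[e]\ge c\theta^2.
$$
Choose $c_2$ small enough for Claim~\ref{claim:clock} to apply. It yields
\begin{equation}
\label{eq:gap}
\eta^2P[S]\ge c\theta^{2+2\gamma_n}.
\end{equation}

For any split, put $y_S=\eta/\sqrt{P[S]}$. Let $y_0$ be the maximum of $y_S$ over the splits of $T$, and $y_1$ the maximum over the splits of $W$ not in $T$. Using $P[e]\ge c\theta$ and \eqref{eq:gap},
\begin{equation}
\label{eq:y}
y_0^2\le C\eta^2/\theta\le Cc_2,\qquad y_1\le C\eta^2\theta^{-1-\gamma_n}.
\end{equation}
By \eqref{eq:expand} and parts (i) and (iii) of Proposition~\ref{prop:key}, there are numbers $x_S\le C(y_S+y_S^2)$ such that, pointwise, $|\alpha_Ss_S|\le x_S$ and
\begin{equation}
\label{eq:rho}
\Bigl|\rho-1-\sum_S\alpha_Ss_S\Bigr|\le\prod_S(1+x_S)-1-\sum_Sx_S.
\end{equation}
Here $S$ ranges over the splits of $T$ and $W$.

Let $\Lambda=\sum_{e\in T}\alpha_es_e$. We claim that, pointwise,
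\begin{equation}
\label{eq:psi}
|\psi-\Lambda|\le C(y_1+y_0^2).
\end{equation}
Take a constant $y_*>0$ so small that $y_0,y_1\le y_*$ implies $|\rho-1|\le\frac12$. Decrease $c_2$ so that $y_0\le y_*$. If $y_1\le y_*$, then $\psi=\log\rho=\rho-1+O((y_0+y_1)^2)$, and \eqref{eq:psi} follows from \eqref{eq:rho}. If $y_1>y_*$, then $|\Lambda|\le C$ and $-2\le\psi\le\sum_S\log(1+x_S)\le Cy_1$, which again gives \eqref{eq:psi}.

By Claim~\ref{claim:stationary}, $\sum(\hat p-P)\Lambda=0$. So \eqref{eq:y} and \eqref{eq:psi} give
$$
\sum(\hat p-P)\psi\le C\theta^{1+\gamma}(y_1+y_0^2)\le C\theta^{\gamma-\gamma_n}\eta^2<\eta^2.
$$
The claim now follows from \eqref{eq:basic}.
\hfill$\Box$

The maximum likelihood on each topology is attained, by compactness. So Claim~\ref{claim:upper} proves part (a).

\subsection{Inconsistency below the threshold}

Let $0<\gamma<\gamma_n$, so that $k\ge2$, and put $a=\theta^{1/k}$. Divide the taxa into a set $X$ of size $n-k-1\ge k$, a set $Y$ of size $k-1$, and two single taxa $z$ and $o$. Take a species tree of the form $(((X,Y),z),o)$, with $X$ and $Y$ resolved arbitrarily, such that:
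\begin{itemize}
\item the root has height $1/\theta$;
\item all other internal nodes have heights in $[a/\theta,\ a/\theta+n\lambda]$;
\item the branch above $X\cup Y$ has length $\gamma\lambda$, and all other internal branches have length at least $\lambda$.
\end{itemize}
Name three splits by their sides:
$$
S_0=\{z,o\},\qquad S_1=Y\cup\{z\},\qquad S_2=Y\cup\{o\}.
$$
Then $S_0$ is an edge of $T$, and $S_1$ and $S_2$ are its two nearest-neighbour alternatives. Let $W$ be obtained from $T$ by replacing $S_0$ with $S_1$. Let $P$ now denote the tree distribution on $W$ with edge lengths $\theta w_S$.

\begin{claim}[Final argument for part (b)]
\label{claim:lower}
As $\theta\to0$, we have $\KL(\hat p\|P)=o(\theta^{1+2\gamma}/\lambda)$. On the other hand, $\KL(\hat p\|Q)\ge c\theta^{1+2\gamma}/\lambda$ for every tree distribution $Q$ on $T$.
\end{claim}
{\em Proof:}
By Proposition~\ref{prop:coal}(i), the pendant edge of $o$ has length $\asymp1$ in $P$, the other pendant edges have length $\asymp a$, and the internal edges have length at most $C\theta\lambda$. So \eqref{eq:cut} gives
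\begin{equation}
\label{eq:three}
P[S_0]\ge ca,\qquad P[S_2]\ge ca^{k-1},\qquad P[S_1]\le C(\theta\lambda+a^k)\le C\theta\lambda.
\end{equation}
For the last bound, a colouring with no bichromatic internal edge must cut all the pendant edges on one side of $S_1$. Each side has at least $k$ taxa other than $o$.

Proposition~\ref{prop:coal} also gives $w_{S_0}\le C\lambda$ and $w_{S_2}\le2\theta^\gamma$. Any split outside $T$ other than $S_1$ and $S_2$ conflicts with a branch of length at least $\lambda$, and so has $w_S\le2\theta$.

We also have $w_{S_1}\ge c\theta^\gamma$. Indeed, with probability at least $1-n\theta$, the sets $X$ and $Y$ each send a single lineage into the branch above $X\cup Y$. These two lineages fail to coalesce there with probability $\theta^\gamma$. With probability at least $c$, the lineages of $Y$ and $z$ then coalesce first, and $L_{S_1}\ge1$.

Let $\widetilde P$ be obtained from $P$ by adding the coordinates $\theta w_{S_0}$ and $\theta w_{S_2}$ to its length vector. By \eqref{eq:data} and the bounds above, $\|\hat p-\widetilde P\|_1\le C\theta^2$. By Proposition~\ref{prop:key}(ii) and \eqref{eq:three},
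$$
\eta(\widetilde P,P)^2\le C\Bigl(\frac{\theta^2\lambda^2}{a}+\frac{\theta^{2+2\gamma}}{a^{k-1}}\Bigr)=C\xi,
\qquad
\xi=\theta^{1+2\gamma_n}\lambda^2+\theta^{1+2\gamma+1/k}.
$$
As $\theta^2\le\xi$, the triangle inequality gives $\eta(\hat p,P)^2\le C\xi$. For $x\ge0$ we have the elementary bound
$$
x\log x-x+1\le C\bigl(1+\max\{0,\log x\}\bigr)(\sqrt x-1)^2.
$$
Apply it with $x=\hat p/P$, and use \eqref{eq:min}. This gives $\KL(\hat p\|P)\le C\lambda\xi$, which is $o(\theta^{1+2\gamma}/\lambda)$ because $\gamma<\gamma_n$.

Now let $Q$ be a tree distribution on $T$, and let $\eta=\eta(P,Q)$. The split $S_1$ has length 0 in $Q$. So either $\eta>\eta_0$ or, by Proposition~\ref{prop:key}(iii) and \eqref{eq:three},
$$
c\theta^{1+\gamma}\le\theta w_{S_1}\le C\bigl(\eta\sqrt{\theta\lambda}+\eta^2\bigr).
$$
In both cases $\eta^2\ge c\theta^{1+2\gamma}/\lambda$. Hence $\eta(\hat p,P)\le\eta/2$, and
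$$
\KL(\hat p\|Q)\ge\eta(\hat p,Q)^2\ge\eta^2/4\ge c\theta^{1+2\gamma}/\lambda.
$$
\hfill$\Box$

Thus $W$ has a strictly higher maximized likelihood than $T$. This completes the proof of Theorem~\ref{threshold}.

\section{Concluding comments}

A low level of gene tree discordance does not by itself justify concatenated ML. In the setting of Theorem~\ref{threshold}, the discordance must be compared with $\theta^{\gamma_n}$. Internal branches of length $\frac12\log(1/\theta)$ suffice for every fixed $n$ once $\theta$ is small, and no smaller multiple of $\log(1/\theta)$ has this property.

In our examples a small minority of genes outweighs all the others. Dominance by a few genes has been reported in real data \cite{she17}, and our results show that it can in principle arise from the coalescent alone. The difficulty lies in how likelihood weights site patterns, since distance methods applied to the same concatenated data are consistent \cite{das15}.

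Our results are asymptotic in $\theta$, and we have not optimized the constants. In Theorem~\ref{threshold}(a), how small $\theta$ must be depends on $n$ and $H$. We do not know whether, for a fixed $\theta$, some branch length guarantees consistency for clocklike trees of every size and height. Nor does our argument decide whether unpartitioned ML is always consistent for four unrooted taxa under a clock.

\begin{thebibliography}{99}

\bibitem{bry05} D. Bryant. Extending tree models to splits networks. In {\em Algebraic Statistics for Computational Biology}. Cambridge University Press, 2005.

\bibitem{bry20} D. Bryant and M. W. Hahn. The concatenation question. In {\em Phylogenetics in the Genomic Era}, Chapter 3.4, 2020.

\bibitem{bun71} P. Buneman. The recovery of trees from measures of dissimilarity. In {\em Mathematics in the Archaeological and Historical Sciences}. Edinburgh University Press, 1971.

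\bibitem{das15} G. Dasarathy, R. Nowak and S. Roch. Data requirement for phylogenetic inference from multiple loci: a new distance method. {\em IEEE/ACM Trans. Comput. Biol. Bioinform.} 12:422--432, 2015.

\bibitem{eva93} S. N. Evans and T. P. Speed. Invariants of some probability models used in phylogenetic inference. {\em Ann. Statist.} 21:355--377, 1993.

\bibitem{hen89} M. D. Hendy and D. Penny. A framework for the quantitative study of evolutionary trees. {\em Syst. Zool.} 38:297--309, 1989.

\bibitem{kub07} L. S. Kubatko and J. H. Degnan. Inconsistency of phylogenetic estimates from concatenated data under coalescence. {\em Syst. Biol.} 56:17--24, 2007.

\bibitem{lak87} J. A. Lake. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. {\em Mol. Biol. Evol.} 4:167--191, 1987.

\bibitem{liu15} L. Liu, Z. Xi and C. C. Davis. Coalescent methods are robust to the simultaneous effects of long branches and incomplete lineage sorting. {\em Mol. Biol. Evol.} 32:791--805, 2015.

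\bibitem{mat07} F. A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. {\em Syst. Biol.} 56:767--775, 2007.

\bibitem{men18} F. K. Mendes and M. W. Hahn. Why concatenation fails near the anomaly zone. {\em Syst. Biol.} 67:158--169, 2018.

\bibitem{ric24} D. A. Rickert, W.-T. Fan and M. W. Hahn. Inconsistency of parsimony under the multispecies coalescent. arXiv:2407.02634.

\bibitem{roc19} S. Roch, M. Nute and T. Warnow. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. {\em Syst. Biol.} 68:281--297, 2019.

\bibitem{roc15} S. Roch and M. Steel. Likelihood-based tree reconstruction on a concatenation of alignments can be positively misleading. arXiv:1409.2051. Journal version: {\em Theor. Popul. Biol.} 100:56--62, 2015.

\bibitem{she17} X.-X. Shen, C. T. Hittinger and A. Rokas. Contentious relationships in phylogenomic studies can be driven by a handful of genes. {\em Nat. Ecol. Evol.} 1:0126, 2017.

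\bibitem{ste07} D. \v{S}tefankovi\v{c} and E. Vigoda. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. {\em J. Comput. Biol.} 14:156--189, 2007.

\bibitem{tuf97} C. Tuffley and M. Steel. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. {\em Bull. Math. Biol.} 59:581--607, 1997.

\bibitem{war15} T. Warnow. Concatenation analyses in the presence of incomplete lineage sorting. {\em PLoS Currents: Tree of Life}, 2015.

\end{thebibliography}
\end{document}
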